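# Approximating Colorful Set Cover on Deletion-Closed Set Systems in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Colorful Set Cover we are given sets with costs and $r$ color classes of elements, and we must cover a prescribed number of elements of each class at minimum cost. Suppose the set system is deletion-closed and its Set Cover LP can be rounded within a factor $\beta$. Bajpai, Chekuri and Kulkarni obtained the ratio $(1+\epsilon)\frac{e}{e-1}(1+\beta)$ through an enumeration that puts $r$ in the exponent of the running time. Without it, the best known ratio is $O(\beta+\log r)$.

We show that the enumeration is unnecessary. For explicitly given set systems and fixed $\epsilon>0$, we obtain a $(1.26\beta+2+\epsilon)$-approximation in time $2^{O(r^5)}N^{O(1)}$, where $N$ is the input length. Every requirement is met in full, and the ratio improves on the earlier one whenever $\beta\ge 4/3$. For weighted coverage constraints with arbitrary weights written in binary, we obtain the ratio $(1+\epsilon)(4\beta+11)$ within the same time bound.

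## 1 Introduction

Many special cases of Set Cover are easier to approximate than the general problem because the natural LP relaxation can be rounded well. The loss $\beta$ is $2$ for Vertex Cover and $O(1)$ for covering points by disks [5]. These classes are *deletion-closed*, so the guarantee survives the removal of elements. Inamdar and Varadarajan [13] used this to obtain a $2(\beta+1)$-approximation for Partial Set Cover, where only a given number of elements must be covered.

Fairness considerations lead to several such requirements at once. In *Colorful Set Cover* (ColorSC) there are $r$ classes of elements, and at least $b_i$ elements of class $i$ must be covered. In *Covering Coverage Functions* (CCF), each class is replaced by a weight function on the elements. Both problems admit an $O(\beta+\log r)$-approximation in polynomial time [7, 14]. Unless P = NP, the logarithm is needed when $r$ is unrestricted, already for vertex covers [4].

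Bajpai, Chekuri and Kulkarni [2] removed the logarithm for constant $r$, with a randomized $(1+\epsilon)\frac{e}{e-1}(1+\beta)$-approximation for CCF. Their algorithm starts by guessing more than $r$ of the costliest sets of an optimal solution. The guess lets it afford a few extra sets per color, which close the last gap in each requirement. It also makes the running time $N^{\Omega(r)}$.

We ask whether a ratio independent of $r$ can be had in *fixed-parameter* time $g(r)N^{O(1)}$, without relaxing any requirement. The answer is yes. We call a set system *$\beta$-roundable* if fractional covers of any subset of its elements can be rounded within a factor $\beta$ (Definition 2.2). This includes the deletion-closed systems of [2, 7, 13].

**Colorful Set Cover.** Our first result improves the running time and, for most $\beta$, the ratio as well.

**Theorem 1.1.** *Fix $\epsilon>0$. ColorSC on explicitly given $\beta$-roundable set systems has a $(1.26\beta+2+\epsilon)$-approximation that runs in time $2^{O(r^5)}N^{O(1)}$. For constant $\beta$, the ratio $\beta+\ln(1+\beta)+3$ is achievable within the same time bound. Both statements also hold for CCF with integer weights bounded by $N^{O(1)}$.*

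**Covering Coverage Functions.** Weights written in binary can span polynomially many scales. Handling them takes a further idea and costs a larger constant.

**Theorem 1.2.** *Fix $\epsilon>0$. CCF with arbitrary non-negative rational weights, on explicitly given $\beta$-roundable set systems, has a $(1+\epsilon)(4\beta+11)$-approximation that runs in time $2^{O(r^5)}N^{O(1)}$.*

Both algorithms are deterministic if the given rounding algorithm is.

**Implications and Applications.** The theorems give constant-factor approximations in fixed-parameter time for colorful covering by disks, colorful vertex cover with costs, and facility location with the sum-of-radii objective (Section 6). The running time is polynomial for $r=O((\log N)^{1/5})$.

The exponential dependence on a power of $r$ is needed. Set Cover on $r$ elements reduces to colorful vertex cover with $r$ colors [4], and it is NP-hard to approximate within any constant [10]. So the Exponential Time Hypothesis rules out a constant ratio in time $2^{r^{o(1)}}N^{O(1)}$.

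If time $N^{\Omega(r)}$ is acceptable, earlier ratios remain better in some cases. The ratio of [2] is better for binary weights and for $\beta$ near $1$ (about $3.16$ against our $3.26$ at $\beta=1$). For unit-cost colorful vertex cover, [3] gives $2+\epsilon$. We do not treat general submodular constraints or implicitly given set systems.

**Summary of Technical Contributions.** We replace the guessing of optimal sets by learning which *elements* the optimum covers. For each color we keep *sketches*, which are candidates for the set of covered elements. Given one sketch per color, LP rounding yields a cheap solution whose shortfall in each color is bounded by the error of that color's sketch.

Our main tool is a Completion Lemma. It either repairs all shortfalls at cost $O(\mathrm{OPT})$, or returns a short list of new sketches. One of these has a substantially smaller error in some unknown color.

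Branching on this list at every step would give a search tree of depth about $r\log N$, and $r$ would be back in the exponent. However, the guarantee of the lemma depends only on the shortfalls. It holds *even if the sketches we used were wrong*. It therefore suffices to apply the lemma once for each vector of error scales, and there are only $O(\log N)^r$ such vectors. For binary weights there are too many scales, and we add a simultaneous binary search over them.

**Other Related Work.** Inamdar et al. [12] and Kundu et al. [15] give parameterized approximation schemes for coverage with several colors on structurally restricted set systems. They also take the solution size as a parameter, and they cover a $(1-\epsilon)$ fraction of each requirement.

Several of our ingredients are borrowed:

- Thresholding the LP solution is from [4, 13]. We bound the loss by Markov's inequality, as in [9].
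- Guessing rounded coverage values is close to the bucketing in [12].
- The Completion Lemma combines pessimistic estimators [17], multiplicative weights for several objectives (see [8]), and the potential argument behind boosting proofs of regularity lemmas [18]. Its count of steps with large gain parallels the greedy Lipschitz step of [2].
- Learning from a failed rounding is in the spirit of round-or-cut methods such as [1].
- Section 5 uses the metric median trick of [16], together with a halving step familiar from nearest-neighbor search [11].

**Organization:** Section 2 gives definitions. Section 3 proves the Completion Lemma and sets up the framework. Sections 4 and 5 prove Theorems 1.1 and 1.2. Section 6 gives applications.

## 2 Notation and Preliminaries

### 2.1 Problem Definitions

**Definition 2.1 (CCF).** The input is a universe $\mathcal U$, an explicit family $\mathcal S$ of subsets with costs $c(S)\ge0$, weight functions $w_1,\dots,w_r:\mathcal U\to\mathbb Q_{\ge0}$, and requirements $b_1,\dots,b_r>0$. A subcollection with union $H$ is *feasible* if $w_i(H)\ge b_i$ for every *color* $i\in[r]$. We seek a feasible subcollection of minimum cost. ColorSC is the case of weights in $\{0,1\}$.

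**Definition 2.2.** Let $\beta\ge1$. A set system with costs is *$\beta$-roundable* if a polynomial-time algorithm does the following. Given $H\subseteq\mathcal U$ and $x\ge0$ with $\sum_{S\ni j}x_S\ge1$ for all $j\in H$, it returns a cover of $H$ of cost at most $\beta\sum_S c(S)x_S$.

If this bound holds only in expectation, we repeat the rounding until it holds up to a factor $1+\epsilon$. Our time bounds then hold in expectation.

### 2.2 Normalization and guessing

We assume the instance is feasible. We fix an optimal solution and let $Z$ be its union. We scale the weights and requirements to integers, and then replace $w_i$ by $2w_i$ and $b_i$ by $2b_i-1$. This preserves the feasible solutions and ensures that
$$w_i(Z)\ge b_i+1\qquad\text{for all } i. \tag{1}$$
Let $W=\max_i w_i(\mathcal U)$.

If $\mathrm{OPT}=0$, we take all sets of cost zero. Otherwise we try polynomially many budgets $B$ and keep the best solution found. So the analysis may assume $\mathrm{OPT}\le B\le(1+\epsilon)\mathrm{OPT}$.

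To bound running times we use
$$(\ln x)^s\le s!\,x\qquad (x\ge1,\ s\in\mathbb N). \tag{2}$$

## 3 High-Level Algorithmic Framework and Completion Lemma

### 3.1 Completion Lemma

The following lemma holds for every set system. It either covers weight $1$ in all colors, or approximately locates the optimum in one color.

**Lemma 3.1 (Completion Lemma).** *Fix an integer $\lambda\ge1$ and reals $\epsilon>0$, $\sigma\in[\frac12,1]$ and $\Gamma>\sigma/(1-e^{-\lambda\sigma})$. There is an algorithm that takes a set system with costs, a budget $B>0$, and at most $r$ weight functions $\mu_i:\mathcal U\to\mathbb Q_{\ge0}$. It runs in time $2^{O(r^4)}$ times a polynomial in its input length, and it outputs one of the following.*

*(i) A collection of cost at most $(1+\epsilon)\lambda B$ whose union $X$ has $\mu_i(X)\ge1$ for every $i$.*

*(ii) A list of at most $L=2^{O(r^4)}$ subsets of $\mathcal U$ with this property: if $Z$ is the union of a collection of cost at most $B$, then some listed $Y$ and some $i$ satisfy*
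$$\mu_i(Z\setminus Y)+\sigma\mu_i(Y)\le\Gamma. \tag{3}$$

We describe a procedure that makes guesses and *records* some subsets of $\mathcal U$. The algorithm runs it on all sequences of guesses. If some run finds a collection as in (i), that collection is the output. Otherwise the output is the list of all recorded sets.

For the analysis, fix a collection $\mathcal O$ of cost at most $B$ with union $Z$. **Assume that (3) fails for every recorded $Y$ and every $i$.** We must show that some run achieves (i).

**Parameters.** Since $\sigma/(1-e^{-\lambda\sigma})<2$, we may assume $\Gamma\le2$. Put $K=(1-e^{-\lambda\sigma})/\sigma$, so that $K\le\lambda$ and $K\Gamma>1$. Choose a positive rational $\eta\le\min\{\frac15,\frac\epsilon5,\frac{K\Gamma-1}{25\lambda}\}$, and set
$$M=\Big\lceil\frac{\ln 2r}{\eta}\Big\rceil,\qquad \bar t=\frac{\eta^2}{8rM},\qquad \kappa=\eta\bar t,\qquad \nu=\frac{\eta\kappa}{2}.$$
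When discussing color $i$, we write $\langle f,g\rangle=\sum_j\mu_i(j)f(j)g(j)$, $\|f\|^2=\langle f,f\rangle$ and $\mu_i(f)=\langle f,1\rangle$. Elements of weight zero play no role.

**Initial guesses.** A set is *cheap* if its cost is at most $\kappa B$, and *expensive* otherwise. Let $O_1,\dots,O_k$ be the expensive sets of $\mathcal O$, and let $O_0$ be the union of its cheap sets. Then $k\le1/\kappa$ and $(k+1)\nu\le\eta$. Partition $Z$ into parts $Z_\ell\subseteq O_\ell$ for $0\le\ell\le k$.

Let $s_i=1$ if $\mu_i(Z)\le4$, and $s_i=4/\mu_i(Z)$ otherwise. We guess $k$ and the following numbers:

- for $\ell\ge1$, the value $\hat c_\ell$, which is $c(O_\ell)$ rounded up to a multiple of $\eta\kappa B$;
- the least positive multiple $\hat c_0$ of $\eta B$ that is at least the total cost of the cheap sets of $\mathcal O$;
- for all $i$ and $\ell\ge0$, the value $m_{i\ell}$, which is $s_i\mu_i(Z_\ell)$ rounded down to a multiple of $\nu$.

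We only try guesses with $\sum_\ell\hat c_\ell\le(1+2\eta)B$ and $\sum_\ell m_{i\ell}\le4$ for all $i$. The correct guesses satisfy both conditions.

Let $\zeta_{i\ell}$ be the multiple of $1_{Z_\ell}$ with $\mu_i(\zeta_{i\ell})=m_{i\ell}$, taken to be zero if $m_{i\ell}=0$. Put $\zeta_i=\sum_\ell\zeta_{i\ell}$. Every recorded $Y$ satisfies
$$\langle\zeta_i,1_{\mathcal U\setminus Y}\rangle+\sigma\mu_i(Y)\ge\Gamma-\eta. \tag{4}$$
To see this, note that $\zeta_i\le s_i1_Z$ and $\mu_i(s_i1_Z-\zeta_i)\le\eta$. So it suffices to show $s_i\mu_i(Z\setminus Y)+\sigma\mu_i(Y)\ge\Gamma$. If $s_i=1$, this follows from our assumption. If $s_i<1$, the left side is at least $\sigma s_i\mu_i(Z)=4\sigma\ge\Gamma$.

**Models and corrections.** The procedure does not know $\zeta_{i\ell}$. It keeps a *model* $p_{i\ell}$, initially zero, in the convex set
$$P_{i\ell}=\{p\in[0,1]^{\mathcal U}:\mu_i(p)\le m_{i\ell}\},$$
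which contains $\zeta_{i\ell}$. To *apply* a triple $(i,\ell,\psi)$ is to replace $p_{i\ell}$ by a point of $P_{i\ell}$ nearest to $p_{i\ell}+\frac{\nu}{8\lambda}\psi$. The triple is a *correction* if
$$\|\psi\|^2\le8\lambda\qquad\text{and}\qquad\langle\zeta_{i\ell}-p_{i\ell},\psi\rangle\ge\nu .$$

**Claim 3.1.** *A run with correct initial guesses that applies only corrections applies at most $T=32r\lambda/\nu^2$ of them.*

*Proof.* Initially $\sum_{i,\ell}\|\zeta_{i\ell}-p_{i\ell}\|^2\le\sum_{i,\ell}m_{i\ell}\le4r$. Adding $\frac\nu{8\lambda}\psi$ lowers one term by at least $\frac{2\nu^2}{8\lambda}-\frac{\nu^2}{8\lambda}=\frac{\nu^2}{8\lambda}$. Projecting onto a convex set that contains $\zeta_{i\ell}$ does not raise that term. ∎

**Attempts.** The procedure makes a sequence of attempts. Each starts with no chosen sets and with counters $t_0=\dots=t_k=\lambda$. Let $X$ be the union of the sets chosen so far. Color $i$ is *active* while $\mu_i(X)<1$, and the run succeeds as soon as no color is active. Define
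$$\phi_i=1_{\mathcal U\setminus X}\cdot\exp\Big(-\sum_\ell t_\ell\,p_{i\ell}\Big),\qquad \Phi_i=\mu_i(1-\phi_i)+\sum_\ell t_\ell\big(m_{i\ell}-\mu_i(p_{i\ell})\big).$$
The number $\Phi_i$ estimates the final coverage, and it equals $\mu_i(X)$ once all counters are zero. Choosing a set $S$ raises $\Phi_i$ by exactly
$$g_i(S)=\langle1_S,\phi_i\rangle.$$
The derivative of $\Phi_i$ with respect to $t_\ell$ is
$$u_{i\ell}=m_{i\ell}-\langle p_{i\ell},1-\phi_i\rangle\in[0,4].$$

An attempt has three steps.

1. For each $i$, let $q_i=\sum_\ell p_{i\ell}$ and record $Y_i=\{j:q_i(j)>\sigma\}$. Guess whether some $(i,\ell,-1_{Y_i})$ is a correction. If so, guess which one, apply it, and start a new attempt.

2. For each $\ell\ge1$, do the following $\lambda$ times. First lower $t_\ell$ by $1$. Then choose any $S\in\mathcal S$ with $c(S)\le\hat c_\ell$ and $g_i(S)\ge u_{i\ell}-\nu$ for all active $i$.

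3. While $t_0>0$, make a *move*. A move is either a cheap set $S\not\subseteq X$, with duration $t(S)=c(S)/\hat c_0\le\bar t$, or the idle move $S=\emptyset$, with duration $\bar t$.

   Let $v_i=\max\{u_{i0}-\nu,0\}$. Let $D_i$ be the sum of $t(S)v_i-g_i(S)$ over the earlier moves of this attempt, each term evaluated just before its move. Put $y_i=e^{MD_i}$. Choose a move with
$$\sum_{i\text{ active}}y_i\,g_i(S)\ \ge\ t(S)\sum_{i\text{ active}}y_i\,v_i. \tag{5}$$
   Add $S$ to the solution, and then lower $t_0$ by $\min\{t(S),t_0\}$.

If there is no valid choice in Step 2 (for index $\ell$) or in Step 3 (index $\ell=0$), the attempt is *stuck*. The procedure then guesses an active color $i$, applies $(i,\ell,1-\phi_i)$, and starts a new attempt. A run ends when an attempt finishes Step 3, or when it would apply more than $T$ triples.

The next three claims assume correct initial guesses.

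**Claim 3.2.** *If an attempt is stuck at index $\ell$, then $(i,\ell,1-\phi_i)$ is a correction for some active $i$.*

*Proof.* We first find an active $i$ with $g_i(O_\ell)<u_{i\ell}-\nu$. For $\ell\ge1$ such an $i$ exists, since otherwise $O_\ell$ is a valid choice.

For $\ell=0$, the idle move fails (5), so $\sum_i y_iv_i>0$, where sums run over active colors. Suppose that $g_i(O_0)\ge v_i$ for all active $i$. Consider the cheap sets of $\mathcal O$ that are not contained in $X$. Their values $\sum_iy_ig_i(S)$ total at least $\sum_iy_iv_i$, and their durations total at most $1$. So one of them satisfies (5), a contradiction. Hence $0\le g_i(O_0)<v_i$ for some active $i$, and then $v_i=u_{i0}-\nu$.

Now $\zeta_{i\ell}\le1_{O_\ell}$ gives
$$g_i(O_\ell)\ge\langle\zeta_{i\ell},\phi_i\rangle=u_{i\ell}-\langle\zeta_{i\ell}-p_{i\ell},1-\phi_i\rangle,$$
so the last inner product exceeds $\nu$. Also $0\le1-\phi_i\le\min\{1,1_X+\lambda q_i\}$. Since $i$ is active, $\|1-\phi_i\|^2\le1+4\lambda\le8\lambda$. ∎

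**Claim 3.3.** *If no triple in Step 1 is a correction, then Step 2 starts with $\Phi_i\ge K\Gamma-2\eta\lambda$ for all $i$.*

*Proof.* We have $\|1_{Y_i}\|^2\le\mu_i(q_i)/\sigma\le8$. The hypothesis therefore gives $\langle q_i-\zeta_i,1_{Y_i}\rangle\le(k+1)\nu\le\eta$.

By concavity and monotonicity, $1-e^{-\lambda q}\ge K\min\{q,\sigma\}$ for $q\ge0$. Using $\lambda\ge K$ and $\mu_i(q_i)\le\mu_i(\zeta_i)$,
$$\begin{aligned}
\Phi_i&=\mu_i(1-e^{-\lambda q_i})+\lambda\big(\mu_i(\zeta_i)-\mu_i(q_i)\big)\\
&\ge K\big(\mu_i(\zeta_i)-\langle q_i,1_{Y_i}\rangle+\sigma\mu_i(Y_i)\big)\\
&\ge K\big(\langle\zeta_i,1_{\mathcal U\setminus Y_i}\rangle+\sigma\mu_i(Y_i)-\eta\big).
\end{aligned}$$
By (4), this is at least $K(\Gamma-2\eta)\ge K\Gamma-2\eta\lambda$. ∎

**Claim 3.4.** *If an attempt finishes Step 3 with color $i$ active, then Steps 2 and 3 lower $\Phi_i$ by at most $23\eta\lambda$ in total.*

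*Proof.* The derivative $u_{i\ell}$ is non-increasing in $t_\ell$. So lowering $t_\ell$ by $1$ costs at most the new value of $u_{i\ell}$. Each iteration of Step 2 thus has net loss at most $\nu$, and Step 2 loses at most $k\lambda\nu\le\eta\lambda$.

In Step 3, adding $S$ does not raise $u_{i0}$. Lowering $t_0$ raises $u_{i0}$ at rate $\langle p_{i0}^2,\phi_i\rangle\le4$. So a move has net loss at most
$$t(S)(v_i+\nu+4\bar t)-g_i(S)\le t(S)v_i-g_i(S)+2\eta\,t(S).$$
The durations total at most $\lambda+\bar t\le2\lambda$. Hence Step 3 loses at most $D_i+4\eta\lambda$, where $D_i$ now denotes the final value.

To bound $D_i$, let $\Psi$ be the sum of the $y_j$ over active colors $j$. Initially $\Psi\le r$. Call a move *big* if $Mg_j(S)>\eta$ for some active $j$. Since $g_j(S)\le\mu_j(S\setminus X)$, there are at most $2rM/\eta$ big moves. Each multiplies $\Psi$ by at most $e^{4M\bar t}$.

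In any other move, both $x_j=Mt(S)v_j$ and $x'_j=Mg_j(S)$ lie in $[0,\eta]$. Thus
$$e^{x_j-x'_j}\le1+(x_j-x_j')+(x_j-x_j')^2\le1+(1+\eta)x_j-(1-\eta)x'_j .$$
By (5), $\Psi$ grows by at most $2\eta\sum_jy_jx_j\le8\eta Mt(S)\Psi$. Altogether,
$$MD_i\le\ln\Psi\le\ln r+\frac{2rM}{\eta}\cdot4M\bar t+16\eta\lambda M\le18\eta\lambda M.$$
The total loss is at most $(1+4+18)\eta\lambda$. ∎

*Proof of Lemma 3.1.* Consider a run whose guesses are all correct. By Claim 3.2 it can apply only corrections, so by Claim 3.1 it is not cut off. If it does not succeed earlier, its last attempt finishes Step 3. A color still active at that point would have
$$\mu_i(X)=\Phi_i\ge K\Gamma-25\eta\lambda\ge1$$
by Claims 3.3 and 3.4, which is a contradiction. So the run succeeds.

In every run, the sets of one attempt cost at most $(\lambda+\bar t)\sum_\ell\hat c_\ell\le(1+5\eta)\lambda B$.

Both $1/\kappa$ and $1/\nu$ are $O(r\log2r)$, so $T=O(r^3\log^22r)$. There are $2^{O(r^2\log^22r)}$ initial guesses and $O(r/\kappa)$ options per attempt. Hence there are $2^{O(r^4)}$ runs and recorded sets. An attempt makes at most $|\mathcal U|+\lambda/\bar t+1$ moves. A projection onto $P_{i\ell}$ subtracts a common non-negative constant and clips to $[0,1]$. So each run takes polynomial time. ∎

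**Remark 3.1.** We used exact real arithmetic for readability. Polynomially many bits suffice: round $\phi_i$ and the models down, compute $y_i$ to small relative error, and absorb the errors by halving $\eta$ and doubling $T$.

### 3.2 Overview of Algorithmic Framework

Fix a rational threshold $\tau\in[\frac12,1)$. A *sketch* is any set $V\subseteq\mathcal U$. Its *error* in color $i$ is
$$\operatorname{err}_i(V)=\frac{w_i(Z\setminus V)+\tau\,(w_i(V)-b_i)}{1-\tau}.$$
The algorithms cannot evaluate this quantity. Since $\tau w_i(Z)\le w_i(Z\setminus V)+\tau w_i(V)\le W$, inequality (1) gives
$$1\le\operatorname{err}_i(V)\le \frac{W}{1-\tau}. \tag{6}$$

Both algorithms repeat three stages.

**Stage 1: Covering most of each sketch.** This is the only stage that uses roundability.

**Lemma 3.2 (Cover).** *Given pairs $(V_i,\Delta_i)$ for $i\in[r]$, a polynomial-time algorithm either fails or returns a collection of cost at most $\beta B/\tau$ whose union $H$ satisfies $w_i(H\cap V_i)\ge b_i-\Delta_i$ for all $i$. It does not fail if $\operatorname{err}_i(V_i)\le\Delta_i$ for all $i$.*

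*Proof.* Look for $x\ge0$ and $z\in[0,1]^{\mathcal U}$ with $\sum_Sc(S)x_S\le B$, with $z_j\le\sum_{S\ni j}x_S$ for all $j$, and with
$$\sum_{j\in V_i}w_i(j)(1-z_j)\le(1-\tau)\big(\Delta_i+w_i(V_i)-b_i\big)\qquad\text{for all } i.$$
Fail if this LP is infeasible. If $\operatorname{err}_i(V_i)\le\Delta_i$, the right side is at least $w_i(Z\cup V_i)-b_i\ge w_i(V_i\setminus Z)$. When this holds for all $i$, the optimal solution satisfies the LP.

Given an LP solution, $x/\tau$ fractionally covers $\{j:z_j\ge\tau\}$, and we round it. Every uncovered element has $1-z_j>1-\tau$. Therefore $w_i(V_i\setminus H)\le\Delta_i+w_i(V_i)-b_i$. ∎

**Stage 2: Completing the solution or refining a sketch.**

**Lemma 3.3 (Refine).** *Fix an integer $\lambda\ge1$ and a real $\theta>\frac{\tau}{(1-\tau)(e^{\lambda\tau}-1)}$. Given any $H\subseteq\mathcal U$, in time $2^{O(r^4)}N^{O(1)}$ we can find one of the following.*

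*(i) A collection of cost at most $(1+\epsilon)\lambda B$ that meets all requirements together with $H$.*

*(ii) A list of at most $L$ supersets of $H$, such that some listed $V'$ and some color $i$ with $w_i(H)<b_i$ satisfy $\operatorname{err}_i(V')\le\theta\,(b_i-w_i(H))$.*

*Proof.* For each color with $\delta_i=b_i-w_i(H)>0$, let $\mu_i=w_i1_{\mathcal U\setminus H}/\delta_i$. Apply Lemma 3.1 with $\sigma=\tau$ and $\Gamma=\tau+(1-\tau)\theta$. The bound on $\theta$ is exactly the required bound on $\Gamma$.

In outcome (ii), list the sets $V'=H\cup Y$. Inequality (3) becomes
$$w_i(Z\setminus V')+\tau\big(w_i(V')-w_i(H)\big)\le\Gamma\delta_i .$$
Subtracting $\tau\delta_i$ from both sides gives $(1-\tau)\operatorname{err}_i(V')\le(1-\tau)\theta\delta_i$. ∎

**Stage 3: Choosing the next sketches.** We describe this stage abstractly. Each color has *states*, and each state has a known *rank* in $\{0,\dots,h\}$. A state is *true* or *false*, and the algorithm does not know which. Each color has an initial state, which is true.

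A routine Expand takes a tuple with one state per color. It either rejects the tuple, or accepts it and returns at most $Q$ states per color. It never rejects a tuple of true states. An accepted call is *productive* if, for some color $i$, it returns a true state whose rank exceeds that of the tuple's $i$-th state.

> **Algorithm 1 (Search).** Keep a pool of states for each color, starting with its initial state. While some untried tuple of pooled states has an unmarked rank vector, call Expand on it. If the call accepts, mark that rank vector and add the returned states to the pools.

**Lemma 3.4.** *Search makes at most $(h+1)^r$ accepted calls and at most $(1+Q(h+1)^r)^r$ calls in total. If it runs to completion, then some accepted call is not productive.*

*Proof.* Each accepted call marks a new rank vector. This bounds the number of accepted calls, and hence the pool sizes and the number of tuples.

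At the end, take a true state of highest rank from each pool. Expand would accept this tuple, so its rank vector is marked. The call that marked it may have used different states, but they had the same ranks. If that call were productive, some pool would contain a true state of higher rank. ∎

## 4 Colorful Set Cover

We prove the following more precise form of Theorem 1.1.

**Theorem 4.1.** *Fix $\epsilon>0$, an integer $\lambda$, and a rational $\tau\in[\frac12,1)$ with $1-e^{-\lambda\tau}>\tau$. CCF on explicitly given $\beta$-roundable set systems has a $(1+\epsilon)(\beta/\tau+\lambda)$-approximation that runs in time $2^{O(r^5)}(\log2W)^{O(r^2)}N^{O(1)}$.*

### 4.1 Algorithm Overview

The condition on $\lambda$ and $\tau$ is equivalent to $\frac{\tau}{(1-\tau)(e^{\lambda\tau}-1)}<1$. We can therefore use Lemma 3.3 with a rational constant $\theta<1$. Let $W'=W/(1-\tau)$ and $h=\lfloor\log_{1/\theta}W'\rfloor$.

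A state of color $i$ is a pair $(V,k)$ with $0\le k\le h$. It has rank $k$, and it is true if $\operatorname{err}_i(V)\le\theta^kW'$. The initial state $(\emptyset,0)$ is true by (6). We run Search with the following routine.

> **Algorithm 2 (Expand, on states $(V_i,k_i)$).**
> 1. Run Cover on the pairs $(V_i,\theta^{k_i}W')$. Reject if it fails. Otherwise let $H$ be the union it returns.
> 2. Run Refine on $H$. In outcome (i), output both collections and halt.
> 3. Return the state $(V',k_i+1)$ for each listed $V'$ and each color $i$ with $k_i<h$.

### 4.2 Analysis

*Proof of Theorem 4.1.* By Lemma 3.2, tuples of true states are never rejected.

Consider an accepted call that does not halt. Whether or not its states are true, $b_i-w_i(H)\le\theta^{k_i}W'$ for every $i$. By Lemma 3.3, some listed $V'$ and some $i$ satisfy $\operatorname{err}_i(V')\le\theta^{k_i+1}W'$. By (6) this forces $k_i+1\le h$. So the true state $(V',k_i+1)$ is returned, and the call is productive.

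By Lemma 3.4, Search cannot run to completion, so some call halts with a feasible solution. Its cost is at most
$$\beta B/\tau+(1+\epsilon)\lambda B\le(1+\epsilon)^2(\beta/\tau+\lambda)\,\mathrm{OPT},$$
and we rescale $\epsilon$. The time bound follows from Lemma 3.4 with $Q=L$ and $h=O(\log2W)$. ∎

*Proof of Theorem 1.1.* Here $W\le N^{O(1)}$, so (2) gives $(\log2W)^{O(r^2)}\le2^{O(r^3)}N$.

For the first ratio, take $\lambda=2$ and $\tau=0.795$. Then $1-e^{-1.59}>0.796>\tau$ and $1/\tau<1.258$.

For the second, take $\tau=\beta/(1+\beta)$, and let $\lambda$ be the least integer exceeding $(1+\frac1\beta)\ln(1+\beta)$. Then $e^{-\lambda\tau}<1-\tau$. Since $\ln(1+\beta)/\beta\le\ln2$, we get $\beta/\tau+\lambda\le\beta+\ln(1+\beta)+2.7$.

In both cases apply Theorem 4.1 with a small enough $\epsilon$. ∎

## 5 Covering Coverage Functions

We now prove Theorem 1.2. Since $\log W$ may be of order $N$, we cannot visit every vector of scales. We work in rounds and keep an *archive* $\mathcal A$ of sketches, initially $\{\emptyset\}$. Each round runs Search with polylogarithmic ranks. It finds either a solution or a sketch that is much better, in some color, than every archived one.

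### 5.1 Algorithm Preliminaries

Set $\tau=\frac12$, $\lambda=10$ and $\theta=\frac1{100}$. Lemma 3.3 applies because $e^5-1>100$.

Let $d_i(V,V')=w_i(V\triangle V')$. Then
$$\operatorname{err}_i(V)=2w_i(Z\setminus V)+w_i(V)-b_i=d_i(V,Z)+w_i(Z)-b_i.$$
This is an integer in $[1,2W]$, and it satisfies
$$w_i(V)-b_i\le\operatorname{err}_i(V), \tag{7}$$
$$|\operatorname{err}_i(V)-\operatorname{err}_i(V')|\le d_i(V,V')\le\operatorname{err}_i(V)+\operatorname{err}_i(V'). \tag{8}$$

Write $\operatorname{Ball}_i(V,R)=\{A\in\mathcal A:d_i(A,V)\le R\}$. For non-empty $\mathcal C\subseteq\mathcal A$, consider the balls centered at members of $\mathcal C$ that contain more than half of $\mathcal C$. Let $\operatorname{med}_i(\mathcal C)$ be the center of one of least radius, with ties broken by a fixed rule.

**Claim 5.1.** *If $\operatorname{Ball}_i(V,R)$ contains more than half of $\mathcal C$, then $d_i(\operatorname{med}_i(\mathcal C),V)\le3R$.*

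*Proof.* Any member of $\mathcal C$ in this ball has a majority of $\mathcal C$ within distance $2R$. Hence so does $\operatorname{med}_i(\mathcal C)$. That majority intersects $\operatorname{Ball}_i(V,R)$. ∎

### 5.2 Algorithm Overview

The archive is fixed during a round. A state of color $i$ is a tuple $(\mathcal C,V,a,\Delta)$ with $\emptyset\ne\mathcal C\subseteq\mathcal A$ and $1\le a\le\Delta\le2W$. It is true if $a\le\operatorname{err}_i(V)\le\Delta$. The initial state is $(\mathcal A,\emptyset,1,2W)$ and has rank $0$. A state returned for color $i$ is a *child* of the tuple's $i$-th state, and its rank is one higher.

The lower bound $a$ is what makes binary search possible. If the error is at least $a$ and $w_i(V)$ is not much above $b_i$, we can cover weight $a/5$ outside $V$. If the error is at most $a/5$, we can cover weight $b_i-a/5$ inside $V$. Whenever we achieve both, color $i$ is satisfied.

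> **Algorithm 3 (Expand, on states $(\mathcal C_i,V_i,a_i,\Delta_i)$).**
> 1. Reject if $w_i(V_i)>b_i+\Delta_i$ for some $i$, or if Cover fails on the pairs $(V_i,\Delta_i)$. Otherwise let $H_1$ be the union it returns.
> 2. Let $J=\{i:w_i(V_i)\le b_i+a_i/5\}$. Apply Lemma 3.1 with parameters $(\lambda,\sigma,\Gamma)=(1,1,1.6)$ to the weights $\mu_i=5w_i1_{\mathcal U\setminus V_i}/a_i$ for $i\in J$. Reject in outcome (ii). Otherwise we obtain $X$ with $w_i(X\setminus V_i)\ge a_i/5$ for all $i\in J$.
> 3. For each $I\subseteq J$, run Cover on the pairs $(V_i,a_i/5)$ for $i\in I$ and $(V_i,2W)$ for $i\notin I$. If it returns a union $H_2$, run Refine on $H_1\cup H_2\cup X$. In outcome (i), output the four collections and halt. Otherwise call the listed sets *fresh*.
> 4. For each fresh $V'$ and each $i$ with $d_i(V',V_i)\le4\Delta_i$, let $\mathcal C'=\operatorname{Ball}_i(V',5\theta\Delta_i)$. Return the following children for color $i$, omitting any whose interval is empty.
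>    - *Halving.* If $0<|\mathcal C'|\le|\mathcal C_i|/2$, return $(\mathcal C',V',1,\theta\Delta_i)$.
>    - *Bisection.* If $|\mathcal C'|>|\mathcal C_i|/2$, put $P=\operatorname{med}_i(\mathcal C_i)$, $a'=\max\{1,a_i/5\}$, $\Delta'=16\theta\Delta_i$ and $g=\sqrt{a'\Delta'}$. Return $(\mathcal C_i,P,a',\lfloor g\rfloor)$ and $(\mathcal C_i,P,\lceil g\rceil,\Delta')$.

After each round, all fresh sets join the archive. We run at most $r\lceil\log_22W\rceil$ rounds.

### 5.3 Analysis

**Claim 5.2.** *Every generated state $(\mathcal C,V,a,\Delta)$ of color $i$, true or false, has the following properties:*

*(a) $\operatorname{Ball}_i(V,5\Delta)\subseteq\mathcal C$;*

*(b) $a=1$ or $V=\operatorname{med}_i(\mathcal C)$;*

*(c) its rank is $O(\log(2|\mathcal A|)\cdot\log\log4W)$.*

*Proof.* Property (b) holds by construction. So does (a) for the initial state and for halving children.

For a bisection child, Claim 5.1 gives $d_i(P,V')\le15\theta\Delta_i$. A set within $5\Delta'$ of $P$ is therefore within $(4+15\theta+80\theta)\Delta_i\le5\Delta_i$ of $V_i$. So (a) is inherited from the parent.

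For (c), note that in Step 4 we have $\mathcal C'\subseteq\operatorname{Ball}_i(V_i,5\Delta_i)\subseteq\mathcal C_i$ by (a) for the parent. This also justifies the use of Claim 5.1 above. A chain of descendants has at most $\log_2|\mathcal A|$ halvings.

A bisection replaces the ratio $R=\Delta/a$ by at most $\sqrt{80\theta R}=\sqrt{0.8R}$, so it at least halves $\ln(1.25R)$. This quantity always lies between $\ln1.25$ and $\ln2.5W$. Hence there are $O(\log\log4W)$ consecutive bisections. ∎

**Claim 5.3.** *Algorithm 3 never rejects a tuple of true states.*

*Proof.* Step 1 passes by (7) and Lemma 3.2. For $i\in J$,
$$2w_i(Z\setminus V_i)=\operatorname{err}_i(V_i)-(w_i(V_i)-b_i)\ge\tfrac45a_i,$$
so $\mu_i(Z)\ge2$. Outcome (ii) in Step 2 would give $\mu_i(Z)\le\mu_i(Z\setminus Y)+\mu_i(Y)\le1.6$ for some $i\in J$, which is impossible. ∎

**Lemma 5.1.** *An accepted call that does not halt is either productive, or creates a fresh set $V'$ with $\operatorname{err}_i(V')\le\frac14\min_{A\in\mathcal A}\operatorname{err}_i(A)$ for some $i$.*

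*Proof.* Let $I=\{i:\operatorname{err}_i(V_i)\le a_i/5\}$. By (7), $I\subseteq J$. For this $I$, Cover does not fail in Step 3. Every $i\in I$ satisfies
$$w_i(H_2\cup X)\ge w_i(H_2\cap V_i)+w_i(X\setminus V_i)\ge b_i .$$
So the color $i$ provided by Lemma 3.3 is not in $I$. Its shortfall is at most $\Delta_i$ because of $H_1$. With $V'$ the corresponding fresh set, we obtain
$$\operatorname{err}_i(V_i)>a_i/5\qquad\text{and}\qquad\operatorname{err}_i(V')\le\theta\Delta_i. \tag{9}$$
Since $V'\supseteq H_1$, Step 1 and (7) give
$$\begin{aligned}
d_i(V',V_i)&=w_i(V')+w_i(V_i)-2w_i(V'\cap V_i)\\
&\le(b_i+\theta\Delta_i)+(b_i+\Delta_i)-2(b_i-\Delta_i)\le4\Delta_i .
\end{aligned}$$
Hence Step 4 considers the pair $(V',i)$. There are three cases.

*Case 1: $\mathcal C'=\emptyset$.* By (8) and (9), every $A\in\mathcal A$ has $\operatorname{err}_i(A)>5\theta\Delta_i-\theta\Delta_i\ge4\operatorname{err}_i(V')$.

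*Case 2: $0<|\mathcal C'|\le|\mathcal C_i|/2$.* The halving child is true by (6) and (9).

*Case 3: $|\mathcal C'|>|\mathcal C_i|/2$.* By Claim 5.2(a), $\mathcal C'\subseteq\mathcal C_i$. Then Claim 5.1, (8) and (9) give $\operatorname{err}_i(P)\le16\theta\Delta_i=\Delta'$.

We also have $\operatorname{err}_i(P)\ge a'$. If $a'=1$, this is (6). Otherwise $a_i>1$, so $P=V_i$ by Claim 5.2(b), and (9) applies. Since $\operatorname{err}_i(P)$ is an integer in $[a',\Delta']$, one of the bisection children is true. ∎

*Proof of Theorem 1.2.* By Claim 5.3 and Lemmas 3.4 and 5.1, a round that does not halt divides $\prod_i\min_{A\in\mathcal A}\operatorname{err}_i(A)$ by at least $4$. This product lies in $[1,(2W)^r]$. So one of the rounds halts with a feasible solution.

The collections behind $H_1$ and $H_2$ cost at most $2\beta B$ each. The one behind $X$ costs at most $(1+\epsilon)B$, and Refine adds at most $10(1+\epsilon)B$. Rescaling $\epsilon$ gives the stated ratio.

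For the running time, let $t$ be the final size of the archive. By Claim 5.2(c), all ranks are at most $h=O(\log2t\cdot\log N)$. There are $N^{O(1)}$ rounds, and each adds at most $2^rL(h+1)^r$ sets. By (2), $(h+1)^r\le2^{O(r^2)}N\sqrt t$. Therefore
$$t\le2^{O(r^4)}N^{O(1)}\sqrt t,$$
which gives $t\le2^{O(r^4)}N^{O(1)}$ and $h=O(r^4\log^2N)$.

Now Lemma 3.4 with $Q=2^{r+1}L$, together with (2), bounds the number of calls per round by $2^{O(r^5)}N$. Each call takes time $2^{O(r^4)}N^{O(1)}$. ∎

## 6 Applications

Each of the following problems has a polynomial-size set system and a known rounding algorithm. All running times are $2^{O(r^5)}N^{O(1)}$ for fixed $\epsilon$.

### 6.1 Geometric covering and vertex cover

Points and disks in the plane, with arbitrary disk costs, are $O(1)$-roundable by a randomized algorithm [5]. A system in which each element lies in at most $f$ sets is $f$-roundable: take every set with $x_S\ge1/f$.

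**Corollary 6.1.** *Colorful covering of points by given disks with costs has a randomized $O(1)$-approximation in fixed-parameter time, even with arbitrary point weights. For constant $f$, ColorSC with element frequency at most $f$ has an $(f+\ln(1+f)+3)$-approximation in fixed-parameter time. For colorful vertex cover with costs, the ratio is $4.52+\epsilon$.*

### 6.2 Facility location with sum of radii and multiple outliers

In this problem, studied in [2, 7], facilities and colored clients lie in a metric space. A ball of radius $\rho$ around a facility costs that facility's opening cost plus $\rho^\gamma$, for a constant $\gamma\ge1$. We must cover $b_i$ clients of each color $i$.

Only polynomially many balls are relevant. The resulting set system is $3^\gamma$-roundable by the primal-dual algorithm of [6]; see [2, Section 6.2].

**Corollary 6.2.** *This problem has a $(1.26\cdot3^\gamma+2+\epsilon)$-approximation in fixed-parameter time.*

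For $\gamma=1$ the ratio is $5.78+\epsilon$. The algorithm of [2] gives about $6.33$ and takes time $N^{\Omega(r)}$.
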